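# Inconsistent Signal Feasibility Problems: A Sharp Barrier for Sequential and Block Projections, and a Way Past It

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast least-squares solutions of an inconsistent family of $m$ equally weighted convex sets can be approached by projection methods that store only the current signal and activate at most $b$ sets per iteration. For nonnegative relaxations, the worst-case error of the best of $n$ iterates is $O(1/n)$ if $b\geq m-1$ and of exact order $n^{-2/3}$ if $b\leq m-2$. The lower bound holds even if all blocks and relaxations are chosen with full knowledge of the problem. For large $n$, it is sharp up to absolute constants in $m$, $b$, the initial distance, and the degree of inconsistency. We then show that the sign restriction is essential. For fixed $m$ and every $\alpha<3/4$, a random, problem-independent sequence of single-set steps, some of which move away from their set, has best-iterate error $O(n^{-\alpha})$ in expectation.**

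## I. Introduction

A set theoretic signal synthesis problem is described by closed convex sets $(S_i)_{1\leq i\leq m}$ in a Hilbert space $\Xi$, one for each constraint. When the constraints conflict, a natural compromise is to

$$\text{Minimize }\ \Phi(a)=\frac1{2m}\sum_{i=1}^m d(a,S_i)^2\ \text{ over }\Xi. \tag{1}$$

Let $P_i$ be the projector onto $S_i$. Many projection methods have the form

$$a_{j+1}=a_j+\sum_{i\in I_j}\lambda_{j,i}\big(P_i(a_j)-a_j\big),\qquad \operatorname{card}I_j\leq b. \tag{2}$$

The case $b=1$ is the method of successive projections onto convex sets (POCS) [12]. The case $b=m$ contains the parallel projection method (PPM), and intermediate values give block-iterative methods [1].

Combettes [8] showed that PPM solves (1). He motivated it by two defects of POCS: its limit cycles need not be meaningful when $m>2$, and the usual remedy of vanishing relaxations [5] is very slow. The first defect has since been made precise, as the cycles admit no variational characterization [2]. Work on vanishing relaxations has centered on whether they lead to convergence at all [6], [10], [11]. We address the second defect. Is the slowness intrinsic, or can a better choice of order, blocks, and relaxations remove it?

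Suppose that $a_0$ is within distance $R$ of a solution and that $2\min\Phi\leq\sigma^2$. For $b\leq m-1$, set

$$X=\frac{m-b-1}{bn},\qquad \Psi=\min\left\{\sigma R\sqrt{\frac Xm},\ \left(\frac{\sigma^2R^4X^2}{m}\right)^{1/3}\right\}. \tag{3}$$

Theorem 1 states that, for nonnegative relaxations and $n\geq\max\{m/b,\sigma^2/R^2\}$, the smallest error attainable in $n$ iterations lies, in the worst case, between $c\Psi$ and $C(\Psi+R^2/n)$. Thus, leaving one set out of each iteration preserves the rate $1/n$, whereas leaving two out degrades it to $n^{-2/3}$. For each $n$, a single explicit problem in $\mathbb R^m$ defeats all strategies at once. For $m=3$, it consists of three planar sectors.

The closest results concern incremental gradient methods, which include (2) with $b=1$. Mishchenko, Khaled, and Richtárik [16] obtained the second term of (3) as an upper bound for random reshuffling. Liu [13] showed that reshuffling is never worse than independent sampling, and gave lower bounds for a prescribed step size. Cha, Lee, and Yun [7] matched the rate of [16] for random reshuffling with a small constant step. They also treated arbitrary permutations, for strongly convex sums and a constant step, with a bound smaller by a factor $m$ than their bound for reshuffling. Our upper bounds adapt these known arguments to blocks. The new part of Theorem 1 is the lower bound, which covers every order, every block structure, and all nonnegative step sequences.

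Theorem 2 states that negative relaxations break the barrier. For fixed $m$, a randomized form of POCS attains every exponent below $3/4$, with no regularity assumption on the sets. Negative steps are classical in high-order splitting of smooth differential equations [18] and have been used for saddle point problems [17]. Since projectors are only Lipschitz, the Taylor expansions behind high-order splitting are unavailable here. We replace them with a cancellation property of lattice walks.

Both theorems concern iterations whose only state is the current signal. Methods that store past projections, such as [9], are not of the form (2).

Section II collects the tools, and Section III constructs the hard problem. The two theorems are proved in Section IV. Section V gives two applications, and Section VI concludes.

## II. Theory

The proofs of this section are in the Appendix.

### A. Notations and Assumptions

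A *problem* consists of a real Hilbert space $\Xi$, nonempty closed convex sets $(S_i)_{1\leq i\leq m}$, and a point $a_0$. Let $G$ be the set of minimizers of $\Phi$. For $R,\sigma>0$, the problem is of *type* $(R,\sigma)$ if

$$G\neq\emptyset,\qquad d(a_0,G)\leq R,\qquad 2\min\Phi\leq\sigma^2 .$$

We write $a^*=P_G(a_0)$, $\Delta=\Phi-\min\Phi$, $f_i=d(\cdot,S_i)^2/2$, and $u_i=P_i-\mathrm{Id}=-\nabla f_i$. Each $u_i$ is nonexpansive, and

$$\sum_i u_i(a^*)=0,\qquad \frac1m\sum_i\|u_i(a^*)\|^2\leq\sigma^2. \tag{4}$$

A *$b$-orbit* is any sequence generated by (2) with all $\lambda_{j,i}\geq0$. No upper bound is imposed on the relaxations. The indices in $I_j$ are called *active* at iteration $j$. Finally, $\mathbf 1=(1,\dots,1)$.

### B. Squared Distances

The following facts are standard.

*Proposition 1:* i) For all $a,x,y$ in $\Xi$,

$$-\langle u_i(y)\mid x-a\rangle\geq f_i(x)-f_i(a)-\tfrac12\|x-y\|^2+\tfrac12\|u_i(y)-u_i(a)\|^2. \tag{5}$$

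In particular, $m^{-1}\sum_i\|u_i(a)-u_i(a^*)\|^2\leq2\Delta(a)$.

ii) For $t\in\mathbb R$, let $T_i^t=\mathrm{Id}+(1-e^{-t})u_i$. Then $u_i\circ T_i^t=e^{-t}u_i$ and $T_i^s\circ T_i^t=T_i^{s+t}$. □

### C. A Trimmed Mean

Fix $1\leq k\leq m-2$. For $p\in\mathbb R^m$ with ordered coordinates $p_{(1)}\leq\dots\leq p_{(m)}$, define

$$\Pi(p)=\frac{p_{(2)}+\dots+p_{(k+1)}}k .$$

*Proposition 2:* i) $\Pi$ is nondecreasing in each coordinate, $\Pi(p+t\mathbf1)=\Pi(p)+t$, and

$$|\Pi(p)-\Pi(p')|\leq\min\{\|p-p'\|_1/k,\ \|p-p'\|_2/\sqrt k\}.$$

ii) Suppose that $(\sum_{l\neq i}(p_l-c)^2)^{1/2}\leq D$. Then $p_{(2)}\geq c-D$ and $|\Pi(p)-c|\leq D/\sqrt k$. Moreover, $\Pi(p')\leq c+D/\sqrt k$ whenever $p'$ agrees with $p$ at $k+1$ indices other than $i$. □

### D. Lattice Walks

This subsection is needed only for Theorem 2. Let $m\geq3$ and $\Lambda=\mathbb Z^m/\mathbb Z\mathbf1$, with standard generators $e_i$. A *walk* starts at $0\in\Lambda$ and makes finitely many steps $\pm e_i$. A *line* $\ell$ of direction $i$ is a coset of $\mathbb Ze_i$. Fix a point $z_\ell$ on each line, taking $z_\ell=0$ on the lines $\ell_1,\dots,\ell_m$ through $0$.

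Attach a copy of $\mathbb Z^3$ to each line. A step from $z_\ell+te_i$ to $z_\ell+t'e_i$ contributes

$$(t'-t,\ t'^2-t^2,\ t'^3-t^3)$$

to the copy attached to $\ell$. The sum of these contributions is the *record* of the walk.

Let $\beta$ be the vector equal to $(1,0,0)$ on $\ell_1,\dots,\ell_m$ and to zero elsewhere. The *class* of a walk is its record modulo $\mathbb Z\beta$. The class determines the endpoint. The classes of closed walks form a torsion-free abelian group $\mathcal A$. This bookkeeping is in the spirit of the Magnus embedding [15].

A *lifted line* is a pair $[\ell,\omega]$, where $\omega$ is the class of a walk ending at $z_\ell$. Every step of a walk determines a lifted line: stop the walk at that step, move along the line $\ell$ of the step to $z_\ell$, and take the class of the result. The *flux* of a walk is the formal sum of the lifted lines of its steps, each with the sign of its step.

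The group $\mathcal A$ acts on lifted lines by translating $\omega$. For $\xi\in\mathcal A$, define a linear operator on formal sums by $D_\xi[\ell,\omega]=[\ell,\omega+\xi]-[\ell,\omega]$.

*Proposition 3:* For every integer $q\geq1$, there exist a walk $W$ and an integer $\tau\geq1$ such that $W$ has record $\tau\beta$ and

$$\operatorname{flux}(W)-\tau\sum_{i=1}^m[\ell_i,0] \tag{6}$$

is a finite linear combination of terms $D_{\xi_1}\cdots D_{\xi_q}[\ell,\omega]$. □

## III. A Hard Problem

We place $m$ narrow flat cones around a common axis, tilted so that $\Phi$ decreases gently toward their apexes. A large step on a proper subfamily throws the signal off the axis. The edges of the remaining cones then push it back uphill.

Fix integers $J,N\geq1$ with $k=m-Jb-1\geq1$, and positive numbers $r,\sigma,\theta,\eta$ such that

$$32\eta\leq\theta\leq\tfrac12,\qquad \eta\sigma\leq\theta^2r\sqrt k,\qquad 16\eta\theta N\leq1. \tag{7}$$

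Put $\kappa=\eta\sqrt k/m$. Then $\kappa\leq\eta$ and $\kappa\sigma\leq\theta^2r$.

Let $\nu_1,\dots,\nu_m$ be unit vectors in $\mathbb R^{m-1}$ with pairwise scalar products $-1/(m-1)$, so that $\sum_i\nu_i=0$. Let $\Xi=\mathbb R^{m-1}\times\mathbb R$. For $a=(y,s)\in\Xi$, put

$$v_i=(\nu_i,-\kappa),\qquad \bar v_i=(\kappa\nu_i,1),\qquad s_i=\langle a\mid\bar v_i\rangle,\qquad y_i=y-\langle y\mid\nu_i\rangle\nu_i .$$

Define

$$S_i=\{a\in\Xi\mid\langle a\mid v_i\rangle=\sigma,\ \|y_i\|\leq\theta s_i\},\qquad a_0=(0,2r). \tag{8}$$

*Proposition 4:* Problem (8) is of type $(3r,\sigma)$, and every $b$-orbit satisfies $\Delta(a_j)\geq\kappa\sigma r/2$ for $0\leq j\leq JN$. □

*Proof:* The vectors $v_i$ and $\bar v_i$ and the subspace $\nu_i^\perp\times\{0\}$ are mutually orthogonal and span $\Xi$. In this decomposition, $S_i$ is the product of a point and a circular cone.

*1) Type:* By symmetry and convexity, $\Phi(0,s)\leq\Phi(y,s)$. Moreover,

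$$\Phi(0,s)=\frac{(\sigma+\kappa s)^2+\min\{s,0\}^2}{2(1+\kappa^2)}.$$

This is minimized at $s=-\kappa\sigma/(1+\kappa^2)$. Hence $d(a_0,G)\leq2r+\kappa\sigma\leq3r$, and $2\min\Phi\leq2\Phi(0)\leq\sigma^2$.

*2) Coordinates:* The $v_l$ form a basis. Write $a=\sum_lp_lv_l$, and let $c_i$ be the mean of $(p_l)_{l\neq i}$. Direct computation gives

$$\langle y\mid\nu_i\rangle=p_i-c_i,\qquad s_i=-\kappa mc_i,\qquad (y_i,0)=\sum_{l\neq i}(p_l-c_i)v_l,$$

$$\|y_i\|^2=\frac m{m-1}\sum_{l\neq i}(p_l-c_i)^2,\qquad \bar v_i=\kappa v_i-\frac{1+\kappa^2}{\kappa m}\sum_lv_l .$$

We measure progress by $Z(a)=-\kappa m\,\Pi(p)$. Then $Z(a_0)=2r$, and Proposition 2ii) gives

$$|Z-s_i|\leq\eta\|y_i\|\quad\text{for every }i. \tag{9}$$

Suppose that $Z>0$. Then $s_i>-\theta\|y_i\|$, so the projection onto the cone is not its apex. Therefore

$$u_i(a)=\alpha_iv_i+\beta_i\big(\theta\bar v_i-(y_i/\|y_i\|,0)\big),$$

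where

$$\alpha_i=c_i-p_i+\frac{\sigma+\kappa s_i}{1+\kappa^2},\qquad \beta_i=\frac{\max\{\|y_i\|-\theta s_i,0\}}{1+\theta^2(1+\kappa^2)} .$$

The second term of $u_i(a)$ is read as zero when $\beta_i=0$. Thus, an iteration with relaxations $\lambda_i$ replaces $p$ by

$$p+t+e-HB\mathbf1. \tag{10}$$

Here $B=\sum\lambda_i\beta_i\geq0$ and $\|e\|_2\leq B$. The vector $t$ has entries $t_i=\lambda_i(\alpha_i+\theta\kappa\beta_i)$ at active indices and vanishes elsewhere. By (7),

$$H=\frac{\theta(1+\kappa^2)}{\kappa m}\geq\frac\theta{\eta\sqrt k}\geq\frac{16}{\sqrt k}+\frac\sigma{2\theta rk}. \tag{11}$$

*3) Short runs:* Consider at most $J$ consecutive iterations, each starting at a point with $Z>0$. Suppose that they lead from $p$ to $p'$, and let $i$ be active in the first one. At least $k+1$ indices, all different from $i$, are never active in the run. Proposition 2 and (10) give

$$\Pi(p')\leq\Pi(p)+\frac{2\|y_i\|}{\sqrt k}-\Big(H-\frac1{\sqrt k}\Big)\sum B, \tag{12}$$

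where $y_i$ is evaluated at $p$ and the sum is over the run.

*4) Iterations far from the axes:* Suppose that $Z\geq r$. Call $i$ *near* if $\|y_i\|\leq4\theta Z$, and *far* otherwise. For a far index, (9) gives $\theta s_i\leq\|y_i\|/3$. Hence

$$\beta_i\geq\|y_i\|/2\geq2\theta r,\qquad \kappa s_i\leq\beta_i/48. \tag{13}$$

We claim that an iteration whose active indices are all far does not increase $\Pi$.

If some $\lambda_i\geq1$, then $\|y_i\|\leq2B$, and the claim follows from (11) and (12).

Otherwise, let $\tilde p_l=\max\{p_l,p_{(2)}\}$, so that $\tilde p\geq p$ and $\Pi(\tilde p)=\Pi(p)$. For active $i$, Proposition 2ii) and (13) give $c_i\leq\tilde p_i+2\beta_i$. Consequently,

$$p_i+t_i=(1-\lambda_i)p_i+\lambda_i\Big(c_i+\frac{\sigma+\kappa s_i}{1+\kappa^2}+\theta\kappa\beta_i\Big)\leq\tilde p_i+\lambda_i\beta_i\Big(3+\frac\sigma{2\theta r}\Big).$$

By Proposition 2i), the increase of $\Pi$ is at most

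$$B\Big(\frac3k+\frac\sigma{2\theta rk}+\frac1{\sqrt k}-H\Big),$$

which is nonpositive by (11). This proves the claim.

*5) The whole orbit:* Divide the iterations into $N$ runs of length $J$, and consider a run that starts with $Z\geq r$. By Step 4, $Z$ does not decrease before the first iteration with a near active index $i$. Let $Z_*$ be its value at the start of that iteration. For the rest of the run, (12) gives inductively

$$Z\geq Z_*-2\eta\|y_i\|\geq(1-8\eta\theta)Z_*>0 .$$

Induction on the runs now yields $Z(a_j)\geq2r(1-8\eta\theta)^N\geq r$ for all $j\leq JN$.

*6) The error:* Suppose that $Z(a)\geq r$. We have

$$f_i(a)-f_i(0)\geq-\frac{\sigma\langle a\mid v_i\rangle}{1+\kappa^2}+\frac{\beta_i^2}2,\qquad -\sum_i\langle a\mid v_i\rangle=\kappa\sum_is_i .$$

Therefore

$$\Delta(a)\geq\Phi(a)-\Phi(0)\geq\frac1m\sum_i\Big(\frac{\kappa\sigma s_i}{1+\kappa^2}+\frac{\beta_i^2}2\Big).$$

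If $i$ is near, then $s_i\geq3Z/4$. If $i$ is far, then $s_i\geq Z-\eta\|y_i\|$ and $\beta_i^2/2\geq\theta r\|y_i\|/2\geq\kappa\sigma\eta\|y_i\|$. In both cases, the summand is at least $\kappa\sigma r/2$. ◇

## IV. Sequential and Block Projection Methods

### A. Nonnegative Relaxations

Define

$$\mathcal E=\sup_{\text{problems of type }(R,\sigma)}\ \ \inf_{b\text{-orbits}}\ \ \min_{0\leq j\leq n}\Delta(a_j).$$

The orbit is chosen after the problem. A lower bound on $\mathcal E$ therefore applies to greedy and random controls, line searches, extrapolations, and rules that know the solution.

*Theorem 1:* There exist absolute constants $c,C>0$ such that, if $1\leq b\leq m-1$ and $n\geq\max\{m/b,\sigma^2/R^2\}$, then

$$c\,\Psi\leq\mathcal E\leq C\Big(\Psi+\frac{R^2}n\Big),$$

where $\Psi$ is given by (3). The upper bound is attained in expectation by a random scheme that depends only on $m,b,n,R,\sigma$. □

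*Proof:* First let $b=m-1$, so that $\Psi=0$. Alternate the operators

$$\mathrm{Id}+\frac1m\sum_{i<m}u_i\qquad\text{and}\qquad\mathrm{Id}+\frac1{m+1}u_m .$$

The second is the proximity operator of $f_m/m$. This is therefore the proximal gradient method with unit step, applied to a sum whose smooth part has a 1-Lipschitz gradient. Its error after $M$ cycles is at most $R^2/(2M)$ [4, Theorem 3.1], which settles this case.

From now on $b\leq m-2$, so that $m-b\leq2(m-b-1)$.

*1) Lower bound:* Take $J=\max\{1,\lfloor(m-1)/(2b)\rfloor\}$, $k=m-Jb-1$, and $N=\lceil n/J\rceil$. Then

$$k/N\geq mX/16,\qquad kN\geq n. \tag{14}$$

Indeed, if $2b\geq m$, then $J=1$, $k=m-b-1$, and $N=n$. Otherwise, $k\geq(m-1)/2$ and $2nb/(m-1)\leq N\leq8nb/(m-1)$.

Now set $r=R/3$ and

$$\eta=\frac1{64}\min\Big\{N^{-1/2},\ \Big(\frac{r\sqrt k}\sigma\Big)^{1/3}N^{-2/3}\Big\},\qquad \theta=\max\Big\{32\eta,\ \Big(\frac{\eta\sigma}{r\sqrt k}\Big)^{1/2}\Big\}.$$

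Since $\sigma\leq R\sqrt{kN}$, we have $\eta\sigma/(r\sqrt k)\leq3/64$, and hence $\theta\leq1/2$. Also $\eta\theta N\leq1/128$. Thus (7) holds. Proposition 4 gives, for an absolute constant $c'>0$,

$$\mathcal E\geq\frac{\eta\sigma r\sqrt k}{2m}\geq\frac{c'}m\min\Big\{\sigma R\sqrt{k/N},\ \big(\sigma^2R^4k^2/N^2\big)^{1/3}\Big\}.$$

The lower bound follows from (14).

*2) Independent blocks:* Draw a uniform $b$-subset $I$ at each iteration, and let $a'=a+(T/b)\sum_{i\in I}u_i(a)$. By (4), a uniform $l$-subset $I'$ satisfies

$$\mathsf E\Big\|\sum_{i\in I'}u_i(a^*)\Big\|^2\leq\frac{l(m-l)}{m-1}\sigma^2. \tag{15}$$

Put $V=\sigma^2(m-b)/(b(m-1))$. Convexity, (15), and Proposition 1i) give

$$\mathsf E\|a'-a^*\|^2\leq\|a-a^*\|^2-2T\Delta(a)+T^2\big(4\Delta(a)+2V\big).$$

Take $T=\min\{1/4,R/\sqrt{nV}\}$ and sum over the iterations. We obtain

$$\mathsf E\min_{j\leq n}\Delta(a_j)\leq\frac{R^2}{Tn}+2TV\leq C\Big(\frac{R^2}n+\sigma R\sqrt{\frac Xm}\Big). \tag{16}$$

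*3) Reshuffled blocks:* In each cycle, split a fresh uniform permutation into $L=\lceil m/b\rceil$ consecutive blocks, all of size $b$ except possibly the last. Use every set with relaxation $T/m$, where $T\leq1/2$.

Suppose that a cycle leads from $a$ to $a'$ and uses $S_i$ at the point $x_i$. Put $Q=\sum_i\|u_i(x_i)-u_i(a^*)\|^2$. By (5),

$$\|a'-a^*\|^2\leq\|a-a^*\|^2-2T\Delta(a')+\frac Tm\sum_i\|a'-x_i\|^2-\frac TmQ-\|a'-a\|^2 .$$

Let $E_i$ be the union of the blocks that precede the block of $i$. Then

$$\|a'-x_i\|^2\leq2\|a'-a\|^2+\frac{4T^2}mQ+\frac{4T^2}{m^2}\Big\|\sum_{l\in E_i}u_l(a^*)\Big\|^2 .$$

Since $T\leq1/2$, the first two terms are absorbed by the negative terms above. The third vanishes at the first $b$ positions of the permutation. At each other position, (15) bounds the expected squared norm by $(m-b)\sigma^2$. With $V'=\sigma^2(m-b)^2/m^3$, we get

$$\mathsf E\big(\|a'-a^*\|^2+2T\Delta(a')\big)\leq\|a-a^*\|^2+4T^3V' .$$

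Run $M=\lfloor n/L\rfloor\geq n/(2L)$ cycles with $T=\min\{1/2,(R^2/(MV'))^{1/3}\}$. Since $L\leq2m/b$ and $L\leq2+nX$,

$$\mathsf E\min_{j\leq n}\Delta(a_j)\leq\frac{R^2}{2TM}+2T^2V'\leq C\Big(\frac{R^2}n+R^2X+\Big(\frac{\sigma^2R^4X^2}m\Big)^{1/3}\Big). \tag{17}$$

If the first term in the definition of $\Psi$ is the smaller one, use (16). Otherwise $mR^2X\leq\sigma^2$, which implies $R^2X\leq\Psi$, and (17) applies. ◇

For fixed $m$, $R$, $\sigma$, and $b\leq m-2$, Theorem 1 shows that for all sufficiently large $n$, up to absolute constants,

$$\mathcal E\asymp\left(\frac{(m-b-1)^2\,\sigma^2R^4}{m\,b^2\,n^2}\right)^{1/3}.$$

### B. Relaxations of Both Signs

*Theorem 2:* Let $m\geq3$ and $0<\alpha<3/4$. There exists $C=C(m,\alpha)$ with the following property. For every $n\geq1$, there is a random sequence $(i_j,\lambda_j)_{0\leq j<n}$, with $|\lambda_j|\leq1$ and law depending only on $m,\alpha,n$, such that the iterations $a_{j+1}=a_j+\lambda_j(P_{i_j}(a_j)-a_j)$ satisfy

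$$\mathsf E\min_{0\leq j\leq n}\Delta(a_j)\leq C(R^2+\sigma^2)\,n^{-\alpha}$$

for all $R,\sigma$ and every problem of type $(R,\sigma)$. □

*Proof:* Choose an integer $q\geq12$ with $3/4-3/q\geq\alpha$, and take $W$ and $\tau$ from Proposition 3. Set

$$h=n^{-1/4},\qquad K=\lceil h^{-3/q}\rceil .$$

All constants below depend only on $m$ and $q$. Since $\Delta(a_0)\leq R^2/2$, we may assume that $n$ is large, and hence that $K^2h$ is as small as needed.

*1) The method:* A walk acts on $\Xi$ by applying $T_i^{\pm h}$ for each step $\pm e_i$. These are relaxed projections with relaxations $1-e^{\mp h}$. By Proposition 1ii), the reversed walk acts as the inverse map.

List, with repetitions, the elements $\xi_1,\dots,\xi_M$ of $\mathcal A$ that occur in a representation of (6). For each $l$, fix a closed walk $V_l$ of class $\xi_l$. One *round* of the method is as follows.

1. Draw independent integers $\zeta_1,\dots,\zeta_M$, uniform on $\{0,\dots,K-1\}$.
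2. Let $V$ consist of $\zeta_1$ copies of $V_1$, then $\zeta_2$ copies of $V_2$, and so on.
3. Apply $V$, then $W$, then the reverse of $V$.

A round has $O(K)$ steps, and different rounds are independent.

The class of $V$ is $\xi=\sum_l\zeta_l\xi_l$. Applying $D_{\xi_l}$ to the uniform measure on $\{0,\xi_l,\dots,(K-1)\xi_l\}$ gives a signed measure of $\ell^1$ norm at most $2/K$. Each term of (6) has $q$ such factors. Therefore

$$\text{the expectation of the translate of (6) by }\xi\text{ has }\ell^1\text{ norm }O(K^{-q})=O(h^3). \tag{18}$$

*2) The class nearly determines the signal:* Consider a round starting at $a$, and put

$$\gamma=\|\nabla\Phi(a)\|,\qquad \rho=\sigma+\|a-a^*\|,\qquad \delta=h\gamma+h^2\rho,\qquad \epsilon=K^2(h\gamma+h^3\rho).$$

Then $\gamma\leq\rho$, $u_i(a)=O(\rho)$, and $\|\sum_iu_i(a)\|=m\gamma$.

We consider initial parts of the round, possibly continued along the line $\ell$ of their last step to $z_\ell$. These walks have length $O(K)$ and stay in a fixed finite subset of $\Lambda$. For each $z$ in that subset, fix a representative $\hat z\in\mathbb Z^m$, with $\hat0=0$, and let

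$$x(z)=a+h\sum_i\hat z_iu_i(a).$$

The map $T_i^{\pm h}$ is $(1+2h)$-Lipschitz and sends $x(z)$ to $x(z\pm e_i)+O(\delta)$. Since $Kh\leq1$, it follows that

$$\text{a walk ending at }z\text{ sends }a\text{ to }x(z)+O(K\delta). \tag{19}$$

Consider a step from $z_\ell+te_i$ to $z_\ell+t'e_i$. Let $x^\circ$ be the signal that would be reached by continuing along $\ell$ to $z_\ell$. By Proposition 1ii), the displacement in this step is exactly

$$(e^{-th}-e^{-t'h})u_i(x^\circ)=\Big(h(t'-t)-\frac{h^2}2(t'^2-t^2)+\frac{h^3}6(t'^3-t^3)+O(h^4)\Big)u_i(x^\circ). \tag{20}$$

By (19), $u_i(x^\circ)=U_\ell+O(K\delta)$, where $U_\ell=u_i(x(z_\ell))$. Hence a walk with record $(\omega_{\ell,1},\omega_{\ell,2},\omega_{\ell,3})_\ell$ sends $a$ to

$$a+\sum_\ell\Big(h\omega_{\ell,1}-\frac{h^2}2\omega_{\ell,2}+\frac{h^3}6\omega_{\ell,3}\Big)U_\ell+O(K^2h\delta).$$

The records of two of our walks with the same class differ by $O(K)$ copies of $\beta$. Each copy contributes $h\sum_iu_i(a)=O(h\gamma)$. Therefore

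$$\text{two of our walks with the same class send }a\text{ to points at distance }O(\epsilon). \tag{21}$$

*3) One round:* Let $y$, $y'$, and $a'$ be the signals after $V$, after $W$, and at the end of the round. Sum (20) over the steps of $W$. Since $W$ has record $\tau\beta$, the coefficients of $h^2$ and of $h^3$ sum to zero on each line. Thus

$$y'-y=h\sum_{\text{steps of }W}\pm u_i(x^\circ)+O(h\epsilon). \tag{22}$$

Replacing $u_i(x^\circ)$ by $U_\ell$ gives

$$y'-y=-h\tau m\nabla\Phi(a)+O(K^2h\delta). \tag{23}$$

The reverse of $V$ maps $y$ to $a$ and $y'$ to $a'$. It differs from the identity by an $O(Kh)$-Lipschitz map. By (22) and (19), $y'-y=O(h\gamma+Kh\delta+h\epsilon)$, and so

$$a'-a=y'-y+O(h\epsilon). \tag{24}$$

We need a finer estimate in expectation. For each lifted line that can occur in (22), and each possible $[\ell_i,\xi]$, choose one of the associated signals $x^\circ$ or $y$. By (21), all signals associated with the same lifted line are within $O(\epsilon)$ of the chosen one. The values of $u_i$ at the chosen signals are $O(\rho)$. Pairing these values with (18), and using (22) and (24), we obtain

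$$\mathsf E(a'-a)=-h\tau m\,\mathsf E\nabla\Phi(y)+O(h\epsilon). \tag{25}$$

By (5) and (19),

$$\langle\nabla\Phi(y)\mid a-a^*\rangle\geq\Delta(a)-O(K^2\delta^2).$$

By (23) and (24), $a'-a=O(h\gamma+K^2h^3\rho)$. Both $hK^2\delta^2$ and $\|a'-a\|^2$ are $O(h\epsilon\rho)$. Since $\tau m\geq3$, (25) yields

$$\mathsf E\|a'-a^*\|^2\leq\|a-a^*\|^2-h\Delta(a)+CK^2(h^2\gamma\rho+h^4\rho^2). \tag{26}$$

Next, $\nabla\Phi$ is 1-Lipschitz. Hence (23), (24), Young's inequality, and the smallness of $K^2h$ give

$$\Delta(a')\leq\Delta(a)-h\gamma^2+CK^4h^5\rho^2. \tag{27}$$

*4) Summation:* Run $N=\lfloor c_0(Kh)^{-4}\rfloor$ rounds, where $c_0>0$ is a small constant. They use at most $n$ steps, and we give any remaining steps relaxation zero. Let $\bar a_t$ be the signal after $t$ rounds, with associated quantities $\gamma_t,\rho_t,\Delta_t$. Put

$$\bar\rho^{\,2}=\max_{t\leq N}\mathsf E\rho_t^2,\qquad \vartheta_t=\min\{t+1,h^{-2}\}.$$

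For $N'\leq N$, multiply (27) by $\vartheta_t$ and sum by parts. This gives

$$h\sum_{t<N'}\vartheta_t\mathsf E\gamma_t^2\leq\sum_{t<N'}\mathsf E\Delta_t+CNK^4h^3\bar\rho^{\,2}. \tag{28}$$

In (26), use the inequality

$$CK^2h^2\gamma_t\rho_t\leq\frac{\vartheta_th^2\gamma_t^2}2+\frac{C^2K^4h^2\rho_t^2}{2\vartheta_t}.$$

We have $\sum_{t<N}1/\vartheta_t=O(\log(1/h)+Nh^2)$. Summing (26) and applying (28), we obtain

$$\mathsf E\|\bar a_{N'}-a^*\|^2+\frac h2\sum_{t<N'}\mathsf E\Delta_t\leq R^2+C'K^4\big(Nh^4+h^2\log(1/h)\big)\bar\rho^{\,2}.$$

For small $c_0$ and large $n$, the last term is at most $\bar\rho^{\,2}/8$. Since $\rho_t^2\leq2\sigma^2+2\|\bar a_t-a^*\|^2$, it follows that $\bar\rho^{\,2}\leq3(R^2+\sigma^2)$. Taking $N'=N$, we conclude that

$$\mathsf E\min_{t<N}\Delta_t=O\Big(\frac{R^2+\sigma^2}{hN}\Big)=O\big((R^2+\sigma^2)K^4h^3\big)=O\big((R^2+\sigma^2)n^{-3/4+3/q}\big).$$

◇

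## V. Applications

### A. One Problem for All Horizons

The problem of Section III depends on $n$. A Cartesian product removes this dependence at a logarithmic cost.

*Corollary 1:* For every $m\geq3$, there exist $c_m>0$ and a problem in $\ell^2$ with $G\neq\emptyset$ such that every $(m-2)$-orbit satisfies

$$\Delta(a_n)\geq\frac{c_m}{n^{2/3}\log^2n}\qquad\text{for all }n\geq m .$$

□

*Proof:* For each $l$ with $2^l\geq m$, take the problem from the proof of Theorem 1 with $b=m-2$, horizon $2^l$, and $R=\sigma=1/l$. Form the Hilbert direct sum of the spaces and the Cartesian products of the corresponding sets.

The initial points, the minimizers found in Proposition 4, and the distances from the origin to the sets are square summable. The product problem is therefore well defined, and $G\neq\emptyset$. Its projectors act componentwise, and $\Delta$ is the sum of the component errors. Apply the lower bound to the component with $2^{l-1}<n\leq2^l$. ◇

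On this same problem, PPM has error $O(1/n)$.

### B. Incremental Gradient Methods

Replace the $f_i$ by arbitrary convex functions with 1-Lipschitz gradients, and let $\Phi$ be their mean. Replace $P_i-\mathrm{Id}$ by $-\nabla f_i$ in (2). In the definition of type, replace the condition on $\min\Phi$ by $m^{-1}\sum_i\|\nabla f_i(a^*)\|^2\leq\sigma^2$.

*Corollary 2:* For $b\leq m-2$ and $n\geq\max\{m/b,\sigma^2/R^2\}$, the bounds of Theorem 1 hold for this class. □

*Proof:* By (4), the class contains all feasibility problems of type $(R,\sigma)$. The proofs of (16) and (17) use only convexity, (4), and (5). ◇

In particular, when the dimension may be as large as $m$, no ordering and no nonnegative step sequence improves on the better of independent sampling and random reshuffling by more than an absolute factor, apart from the term $R^2/n$. Designed orders, such as those of [14], can therefore gain more only under further assumptions.

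## VI. Conclusion

For nonnegative relaxations, the slowness of POCS noted in [8] is intrinsic. It affects every iteration (2) that omits at least two sets at each step, and its order is given by (3). Negative relaxations lead to a strictly better exponent. The reason is specific to projections: an underrelaxed projection can be undone exactly by moving away from the same set.

Three questions remain open here. Our lower bound concerns the iterates themselves, not averages of them. We have not determined whether the term $R^2/n$ is needed in Theorem 1. Finally, Theorem 2 is an existence result with unspecified constants, and we do not claim that $3/4$ is the best exponent for relaxations of both signs.

## Appendix A
## Proofs of Section II

*Proof of Proposition 1:* i) The function $f_i$ is convex with a 1-Lipschitz gradient. Hence [3]

$$f_i(x)\leq f_i(y)-\langle u_i(y)\mid x-y\rangle+\tfrac12\|x-y\|^2,$$

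$$f_i(a)\geq f_i(y)-\langle u_i(y)\mid a-y\rangle+\tfrac12\|u_i(y)-u_i(a)\|^2 .$$

Subtracting gives (5). For the last assertion, take $x=y=a^*$ and sum over $i$.

ii) We have $T_i^t(a)=P_i(a)+e^{-t}(a-P_i(a))$. This point lies on a normal ray to $S_i$ at $P_i(a)$, so its projection is $P_i(a)$. Both identities follow. ◇

*Proof of Proposition 2:* Sorting preserves the coordinatewise order, commutes with adding $t\mathbf1$, and is nonexpansive for $\|\cdot\|_1$ and $\|\cdot\|_2$. This gives i).

For ii), the mean of any $k$ coordinates other than $p_i$ lies within $D/\sqrt k$ of $c$. Now $p_{(l+1)}$ is at least the $l$th smallest coordinate other than $p_i$, which gives the two lower bounds. Also, $p'_{(l)}$ is at most the $l$th smallest of the $k+1$ coordinates shared with $p$. This gives the upper bound, and we may take $p'=p$ because $k+1\leq m-1$. ◇

*Proof of Proposition 3:* We work over $\mathbb Q$. Let $g$ be a linear functional on formal sums of lifted lines. Suppose that it vanishes on all terms $D_{\xi_1}\cdots D_{\xi_q}[\ell,\omega]$ and on the fluxes of all walks of class zero. We show that

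$$\sum_ig[\ell_i,0]=0. \tag{A1}$$

Suppose that two walks have the same class. The first followed by the reverse of the second has class zero, and its flux is the difference of their fluxes. Hence $g(\operatorname{flux}(w))$ depends only on the class $\omega$ of the walk $w$. Denote it by $F(\omega)$.

Fix a walk $w$ of class $\omega$. Preceding it with a closed walk of class $\xi$ shows that

$$F(\xi+\omega)-F(\xi)=g(\text{translate of }\operatorname{flux}(w)\text{ by }\xi).$$

The right-hand side has vanishing differences of order $q$ in $\xi$. Applying this first to closed $w$, and then to arbitrary $w$, shows that $F$ has vanishing differences of order $q+1$ on each coset $\omega+\mathcal A$. This coset consists of the classes of all walks with the same endpoint as $w$.

Choose a linear retraction $\pi$ of the rational span of all classes onto $\mathcal A_{\mathbb Q}=\mathcal A\otimes\mathbb Q$. A function on $\mathbb Z^d$ with vanishing differences of order $q+1$ is a polynomial of degree at most $q$. Hence, for each $z\in\Lambda$, there is a unique function $F_z$ on $\mathcal A_{\mathbb Q}$ with these two properties:

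- it is a polynomial of degree at most $q$ on every finite-dimensional subspace;
- $F_z(\pi\omega)=F(\omega)$ for the class $\omega$ of every walk ending at $z$.

Let $\ell$ be a line of direction $i$. Let $\mu_\ell(t)$ be the image under $\pi$ of the class of the vector $(t,t^2,t^3)$ attached to $\ell$. By construction, $F$ is affine along each lifted line, with slope given by $g$. Therefore, for all integers $t$,

$$F_{z_\ell+te_i}\big(x+\mu_\ell(t)\big)=F_{z_\ell}(x)+t\,g_\ell(x), \tag{A2}$$

where $g_\ell(x)=F_{z_\ell+e_i}(x+\mu_\ell(1))-F_{z_\ell}(x)$. This identity holds first for $x$ in a coset of $\mathcal A$. Since both sides are polynomial in $x$, it holds for all $x\in\mathcal A_{\mathbb Q}$.

Take $x=-\mu_\ell(t)$ in (A2). The function $\varphi(z)=F_z(0)$ then satisfies

$$\varphi(z_\ell+te_i)=F_{z_\ell}(-\mu_\ell(t))+t\,g_\ell(-\mu_\ell(t)). \tag{A3}$$

Viewed on $\mathbb Z^m$, $\varphi$ is thus a polynomial of degree at most $3q+1$ in each variable separately. By interpolation, it is a polynomial. It is constant on $\mathbb Z\mathbf1$, and hence $\sum_i\partial_i\varphi(0)=0$.

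On the other hand, differentiating (A3) for $\ell=\ell_i$ at $t=0$ gives

$$\partial_i\varphi(0)=g[\ell_i,0]-F_0'(0)\,\mu_{\ell_i}'(0).$$

Since $\beta$ has class zero, $\sum_i\mu'_{\ell_i}(0)=0$. Summing over $i$ proves (A1).

It follows from (A1) that $\sum_i[\ell_i,0]$ lies in the rational span of the differences of order $q$ and the fluxes of walks of class zero. These fluxes form a group, by concatenation and reversal. Clearing denominators gives a walk $W$ of class zero and an integer $\tau\geq1$ for which (6) has the required form.

Finally, summing the coefficients of (6) over all lifts of $\ell_i$ shows that the signed number of steps of $W$ on $\ell_i$ is $\tau$. The record of $W$ is a multiple of $\beta$, so it equals $\tau\beta$. ◇
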